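\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}
\newtheorem{example}[equation]{Example}
\newcommand{\NRD}{\operatorname{NRD}}
\newcommand{\OR}{\operatorname{OR}}
\newcommand{\W}{\operatorname{W}}
\newcommand{\Bool}{\{0,1\}}
\newcommand{\F}{\mathbb F}
\newcommand{\cF}{\mathcal F}
\newcommand{\cJ}{\mathcal J}

\title{The Cube Test Can Miss $\Omega(\sqrt r)$ in the Non-Redundancy Exponent\\ of Symmetric Boolean CSPs of Arity $r$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The non-redundancy $\NRD_n(R)$ of a predicate $R$ is the largest number of $R$-constraints on $n$ variables of which none is implied by the others. Sharma and Velusamy (2026) place it between $\Omega(n^{\ell(R)})$ and $O(n^{u(R)})$, where $\ell(R)$ comes from Carbonnel's universal-cube test and $u(R)$ from $t$-balancedness. For symmetric Boolean predicates of arity at most $5$, they find that the two exponents differ by at most one. They ask whether either criterion can be strengthened.

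We show that the exponent given by the cube test can be too small by a power of the arity. For every sufficiently large $t$, we construct symmetric Boolean predicates with $\NRD_n(R)=\Theta(n^t)$ and $u(R)=t$ in each of the following regimes: arity $O(t^3)$ with $\ell(R)=2$; arity $O(t^{2+1/(k-1)})$ with $\ell(R)\le k$, for any $k\ge2$; and arity at most $8t^2$ with $\ell(R)=O(\log\log t)$. The separations previously known to us are at most logarithmic in the arity. Our predicates accept the Hamming weights that are shifted perfect squares.

The square root of the arity $r$ is the limit of two standard constructions. Local reductions from OR give an exponent of at most $\sqrt{r\,\ell(R)}$. Pairwise-intersection families give at most $\sqrt{2rk}$ when the accepted weights contain no Hilbert cube of dimension $k$. We do not prove these limits for arbitrary instances.
\end{abstract}

\section{Introduction}

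An instance of a constraint satisfaction problem (CSP) may contain constraints that follow from the others. The number of constraints that can remain after all such redundancy is removed depends on the predicate. It controls exact sparsification \cite{CJP20,Car22} and, up to logarithmic factors, approximate sparsification \cite{BG25}.

\paragraph{Symmetric Boolean CSPs.}
A predicate $R\subseteq\Bool^r$ is \emph{symmetric} if $R=\{x:|x|\in\W(R)\}$ for some set $\W(R)\subseteq\{0,\dots,r\}$, where $|x|$ is the Hamming weight. Questions about such a predicate often become additive questions about its set $\W(R)$ of accepted weights.

\paragraph{Non-redundancy.}
An instance is \emph{non-redundant} if each constraint has a \emph{witness}, that is, an assignment that violates this constraint and satisfies all the others. The largest size of such an instance of $\mathsf{CSP}(R)$ on $n$ variables is denoted $\NRD_n(R)$ \cite{BCK20}.

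\paragraph{The two criteria.}
Sharma and Velusamy \cite{SV26} work with the bounds
\[
\Omega(n^{\ell(R)})\le\NRD_n(R)\le O(n^{u(R)}).
\]
Here $\ell(R)$ is the largest $k$ for which $R$ becomes $\OR_k$ after a substitution of literals and constants. It is computed by the universal-cube test \cite{Car22}. The number $u(R)$ is the least $t$ for which $R$ is $t$-balanced, meaning that polynomials of degree at most $t$ separate each rejected tuple from $R$.

They find that $\ell(R)=u(R)$ for all non-trivial symmetric predicates of arity at most $5$, with two exceptions up to bit-flip. On the exceptions, $\ell(R)=2$ and $u(R)=3$. Their conclusion asks whether one of the criteria can be strengthened. We study the quantitative form of this question for the lower bound.

\begin{center}
\emph{How far above $\ell(R)$ can the true exponent be, for a symmetric predicate of arity $r$?}
\end{center}

\paragraph{Earlier work.}
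For symmetric predicates, the cube test correctly separates linear from superlinear growth \cite{CJP20}. For general Boolean predicates it is known to be inexact \cite{BGP26,BGJ26,BCG26}.

Classical constructions already give an unbounded gap for symmetric predicates, but one that grows slowly. The predicate ``$|x|\not\equiv0\pmod 6$'' has bounded $\ell(R)$, while the polynomials of Barrington, Beigel, and Rudich \cite{BBR94} give it an exponent $\Omega(\log r/\log\log r)$. See \cite{JP19} and \cite[Section~8.2]{BG25} for modular predicates. Families of subspaces, whose intersection sizes form a geometric progression, give an exponent of order $\log r$. We know of no earlier separation that grows faster than $\log r$.

\subsection{Our results}

A \emph{Hilbert $k$-cube} is a set $\{y+\sum_{i\in S}d_i:S\subseteq[k]\}$, where $y$ is an integer and $d_1,\dots,d_k$ are positive integers, not necessarily distinct. A set with no Hilbert $2$-cube is a Sidon set. Our main theorem gives a polynomial separation and determines the non-redundancy of the separating predicates up to a constant factor.

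\begin{theorem}\label{thm:main}
There is an absolute constant $t_0$ such that the following hold for every integer $t\ge t_0$.
\begin{enumerate}
\item For every $k\ge2$ there is a symmetric Boolean predicate $R$ of arity at most $370\,t^{2+1/(k-1)}$ with
\[
\NRD_n(R)=\Theta(n^t),\qquad u(R)=t,\qquad 2\le\ell(R)\le k.
\]
Moreover, $\W(R)$ contains no Hilbert $k$-cube.
\item There is a symmetric Boolean predicate $R$ of arity at most $8t^2$ with
\[
\NRD_n(R)=\Theta(n^t),\qquad u(R)=t,\qquad \ell(R)=O(\log\log t).
\]
\end{enumerate}
\end{theorem}

In terms of the arity $r$, the cube test can certify only $n^2$ when the truth is $n^{\Omega(r^{1/3})}$. When it certifies at most $n^k$, the true exponent can be $\Omega(r^{1/2-1/(4k-2)})$. By the second part, the additive error in the exponent can be $\Omega(\sqrt r)$. On all these predicates, the upper bound of \cite{SV26} is tight.

\paragraph{The construction.}
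We accept a weight $w<r$ when $w+b^2$ is a perfect square, for a suitable shift $b$. The large instances come from a quadratic case of Frankl's set systems with polynomial intersection sizes \cite{Fra86}. They can also be viewed as a reduction of the kind introduced by Brakensiek, Guruswami, Jansen, Lagerkvist, and Wahlstr\"om \cite{BGJ25}.

Our contribution is to choose the shift so that two further properties hold together. First, the accepted weights contain no large Hilbert cube, which makes the cube test fail. The link between this test and additive structure in the weight set goes back to Lagerkvist and Wahlstr\"om \cite{LW18}. Second, every rejected weight is captured in degree $t$. This gives a matching upper bound for all instances, whereas Frankl's upper bound covers only set systems with prescribed intersections.

\paragraph{The square-root limit.}
We consider two standard ways of building non-redundant instances. A \emph{$c$-local $\OR_s$ gadget} expresses $\OR_s$ by applying $R$ to functions of at most $c$ inputs each, and certifies the exponent $s/c$. The case $c=1$ is the cube test. A \emph{pairwise-intersection family} is a uniform set system whose intersection sizes are accepted and whose set size is rejected, as in \cite[Section~3.3]{SV26}. Our instances are of both kinds, and the power $1/2$ is optimal for both in the following sense.

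\begin{theorem}\label{thm:limit}
Let $R$ be a non-trivial symmetric Boolean predicate of arity $r$.
\begin{enumerate}
\item Every $c$-local $\OR_s$ gadget for $R$ satisfies $s/c\le\sqrt{r\,\ell(R)}$.
\item If $\W(R)$ contains no Hilbert $k$-cube, then every pairwise-intersection family for $R$ on $n$ points has $O(n^{\sqrt{2rk}})$ members.
\end{enumerate}
\end{theorem}

\paragraph{Bounded locality does not repair the test.}
The lower bounds in Theorem~\ref{thm:main} can be certified by $2$-local gadgets, so it is natural to try gadgets of some fixed locality in place of the cube test. The classical subspace families show that this also fails, at the price of exponential arity.

\begin{theorem}\label{thm:local}
Let $t\ge2$, let $q$ be a prime, and let $R$ have arity $q^t$ and $\W(R)=\{1,q,\dots,q^{t-1}\}$. Then $\NRD_n(R)=\Theta(n^t)$. For every $c\ge1$ with $2^c<q$, every $c$-local $\OR_s$ gadget for $R$ satisfies $s/c\le2$.
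\end{theorem}

\subsection{Organization}
Section~\ref{sec:prelim} sets up the two criteria and the two constructions. Section~\ref{sec:pred} defines our predicates and evaluates the cube test on them. Section~\ref{sec:upper} proves the upper bound. Section~\ref{sec:lower} proves the lower bound and completes Theorem~\ref{thm:main}. Section~\ref{sec:limits} proves Theorems~\ref{thm:limit} and~\ref{thm:local}, and Section~\ref{sec:conclusion} lists open problems.

\section{Preliminaries and notation}\label{sec:prelim}

\subsection{Basic notation}
We write $[n]=\{1,\dots,n\}$ and $\F_q$ for the field with $q$ elements. Constants in bounds on $\NRD_n(R)$ may depend on $R$. Constants in bounds on the arity and on $\ell(R)$ are absolute.

We use the following form of Tur\'an's theorem: a graph with $v\ge1$ vertices and at most $e$ edges has an independent set of size at least $v^2/(v+2e)$. We also use an elementary fact.

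\begin{lemma}\label{lem:point}
A polynomial of degree less than $s$ over a field that vanishes on $\Bool^s\setminus\{0^s\}$ also vanishes at $0^s$.
\end{lemma}

\begin{proof}
Each monomial omits some variable, so the sum $\sum_{z\in\Bool^s}(-1)^{|z|}P(z)$ is zero for every such polynomial $P$.
\end{proof}

\subsection{CSPs}
As in \cite{SV26}, a constraint applies $R$ to a tuple of literals and constants, with repetitions allowed. A predicate is \emph{non-trivial} if it is neither empty nor all of $\Bool^r$. The function $\NRD_n(R)$ is non-decreasing in $n$.

\paragraph{Capturing polynomials.}
A polynomial \emph{captures} a tuple $f\notin R$ if it vanishes on $R$ and is nonzero at $f$.

\begin{theorem}[{\cite[Theorem~3.5]{CJP20}, \cite[Section~4]{SV26}}]\label{thm:capture}
Suppose that every $f\in\Bool^r\setminus R$ is captured by a polynomial of degree at most $t$ over $\mathbb Q$ or over a prime field, where the field may depend on $f$. Then $u(R)\le t$ and $\NRD_n(R)=O(n^{u(R)})$.
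\end{theorem}

In particular, the rational polynomial $\prod_{w\in\W(R)}(|x|-w)$ shows that
\begin{equation}\label{eq:trivial}
\NRD_n(R)=O(n^{|\W(R)|}).
\end{equation}

\paragraph{Local gadgets and the cube test.}
The next definition is a Boolean special case of the reductions in \cite[Section~7]{BGJ25}.

\begin{definition}
A \emph{$c$-local $\OR_s$ gadget} for $R\subseteq\Bool^r$ is a tuple $g=(g_1,\dots,g_r)$ of functions $\Bool^s\to\Bool$, each depending on at most $c$ inputs, such that $g(z)\in R$ if and only if $z\ne0^s$.
\end{definition}

Such a gadget gives $\NRD_n(R)=\Omega(n^{s/c})$. Indeed, let $S_j$ be the set of inputs on which $g_j$ depends. For each $a\in[N]^s$, take the constraint whose $j$th variable is the pair $(j,a|_{S_j})$. The witness for $a$ gives the variable $(j,a'|_{S_j})$ the value $g_j(z)$, where $z_i=1$ exactly when $a'_i\ne a_i$. This yields $N^s$ constraints on at most $rN^c$ variables.

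The columns on which the universal $k$-cube operation is defined are the constants and literals, evaluated at the nonzero points of $\Bool^k$. The operation returns their value at $0^k$. It therefore fails to preserve $R$ exactly when $R$ has a $1$-local $\OR_k$ gadget. So $\ell(R)$ is the largest $k$ for which such a gadget exists, with the convention $\ell(R)\ge1$. Setting inputs to $0$ shows that gadgets also exist for all smaller $k$.

\begin{lemma}\label{lem:cube}
If $R$ is symmetric and $\W(R)$ contains no Hilbert $k$-cube, where $k\ge1$, then $\ell(R)\le k$.
\end{lemma}

\begin{proof}
Suppose that $g$ is a $1$-local $\OR_{k+1}$ gadget. Its weight is an affine function $|g(z)|=w+\sum_i d_iz_i$ with integer coefficients. Since $w\notin\W(R)$ and $w+d_i\in\W(R)$, every $d_i$ is nonzero. The points with $z_{k+1}=1$ show that
\[
w+d_{k+1}+\sum_{i\in S}d_i\in\W(R)\qquad\text{for all }S\subseteq[k].
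\]
These numbers form a Hilbert $k$-cube with generators $|d_1|,\dots,|d_k|$, a contradiction.
\end{proof}

\paragraph{Pairwise-intersection families.}
Let $R$ be symmetric, and let $h\le r$ be a positive rejected weight. A family $\cF$ of $h$-subsets of $[n]$ is a \emph{pairwise-intersection family for $R$} if $|A\cap B|\in\W(R)$ for all distinct $A,B\in\cF$.

Such a family gives $\NRD_n(R)\ge|\cF|$. For each $A\in\cF$, apply $R$ to the variables in $A$ and to $r-h$ copies of the constant $0$. The indicator vector of $A$ is a witness for this constraint.

\section{Predicates on which the cube test fails}\label{sec:pred}

\subsection{An example of arity \texorpdfstring{$6$}{6}}
The test can already lose a full factor of $n$ just beyond the arities tabulated in \cite{SV26}.

\begin{example}
Let $R$ have arity $6$ and $\W(R)=\{0,1,3,4\}$. Then $\NRD_n(R)=\Theta(n^3)$ and $\ell(R)=2$.

For the lower bound, take the sets
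\[
\{(1,x),(2,y),(3,x+y),(4,z),(5,z),(6,z)\},\qquad x,y,z\in\mathbb Z/N\mathbb Z.
\]
These are $N^3$ sets on $6N$ points, and distinct sets meet in $0$, $1$, $3$, or $4$ points.

For the upper bound, $|x|(|x|-1)$ over $\F_3$ captures the weights $2$ and $5$. The sum of the elementary symmetric polynomials of degrees $2$ and $3$ takes the values $0,0,4,10,35$ at the weights $0,1,3,4,6$. Over $\F_2$ it therefore captures the weight $6$.

Finally, suppose that $g$ is a $1$-local $\OR_3$ gadget. Lemma~\ref{lem:point}, applied to $|g(z)|(|g(z)|-1)$ over $\F_3$, forces $|g(0^3)|=6$. Each input then lowers the weight by at least $2$, since $5$ is rejected. The weight cannot become negative, so each input lowers it by exactly $2$. Two inputs now give the rejected weight $2$, a contradiction. On the other hand, three copies each of $1-z_1$ and $1-z_2$ form an $\OR_2$ gadget.
\end{example}

\subsection{The shifted-square predicates}

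\begin{definition}\label{def:Q}
Let $t\ge1$, put $s=2t$, and let $M>s$ be a prime. Define
\[
b=\frac{M-s+1}{2},\qquad p(y)=y(y+2b)=(b+y)^2-b^2.
\]
The symmetric predicate $Q_{t,M}$ has arity $r=p(s)=s(M+1)$ and accepted weights
\[
\W(Q_{t,M})=\{p(0),p(1),\dots,p(s-1)\}.
\]
\end{definition}

Since $M$ is odd and $s$ is even, $b$ is a positive integer. A weight $w<r$ is accepted exactly when $w+b^2$ is a square, and the weight $r$ is rejected. We keep the notation $s,b,p,r$ through Section~\ref{sec:lower}.

\begin{example}\label{ex:Q}
The predicate $Q_{3,7}$ has arity $48$ and accepted weights $0,3,8,15,24,35$.
\end{example}

\subsection{The cube test on the shifted-square predicates}
Squares of nearby integers contain no large Hilbert cube. The proof is a standard finite-difference argument, of the kind used to count lattice points on curves.

\begin{lemma}\label{lem:nocube}
Let $k\ge2$. If $b\ge(3s)^{k/(k-1)}$, then $\W(Q_{t,M})$ contains no Hilbert $k$-cube.
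\end{lemma}

\begin{proof}
Suppose that it contains one, with generators $d_1,\dots,d_k$. Then $\sum_i d_i\le r$. After adding $b^2$, we obtain an integer $y\ge b^2$ such that $y+\sum_{i\in S}d_i$ is a square for every $S\subseteq[k]$.

Let $F(\xi)=\sqrt\xi$, and consider the integer
\[
\Delta=\sum_{S\subseteq[k]}(-1)^{k-|S|}F\Bigl(y+\sum_{i\in S}d_i\Bigr).
\]
Applying the fundamental theorem of calculus $k$ times gives
\[
\Delta=\int_0^{d_1}\!\cdots\!\int_0^{d_k}F^{(k)}(y+\theta_1+\dots+\theta_k)\,d\theta_k\cdots d\theta_1.
\]
We have $F^{(k)}(\xi)=\tfrac12(\tfrac12-1)\cdots(\tfrac12-k+1)\,\xi^{1/2-k}$. This has a constant nonzero sign, so $\Delta\ne0$. For $\xi\ge b^2$ its absolute value is at most $(k-1)!\,b^{1-2k}$.

The arithmetic--geometric mean inequality gives $\prod_i d_i\le(r/k)^k$. Since $b\ge s$, we also have $r=s(s+2b)\le3sb$. Hence
\[
|\Delta|\le\frac{(k-1)!}{k^k}\,b^{1-2k}r^k<b^{1-2k}(3sb)^k=\frac{(3s)^k}{b^{k-1}}\le1.
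\]
This is impossible for a nonzero integer.
\end{proof}

For small shifts we use a theorem of Dietmann and Elsholtz instead.

\begin{theorem}[\cite{DE12}]\label{thm:DE}
Let $X$ be sufficiently large. If a Hilbert $k$-cube with distinct generators consists of perfect squares in $[1,X]$, then $k\le7\log\log X$.
\end{theorem}

\begin{lemma}\label{lem:ell}
We always have $\ell(Q_{t,M})\ge2$. If $M<2s$ and $t$ is sufficiently large, then $\ell(Q_{t,M})\le14\log\log(9t^2)+1$.
\end{lemma}

\begin{proof}
Take $p(1)=2b+1$ copies each of $1-z_1$ and $1-z_2$, and pad with zeros. At $z=00$ the weight is $4b+2$. This lies strictly between $p(1)$ and $p(2)=4b+4\le r$, so it is rejected. At the other three points the weight is $p(1)$ or $0$. Thus $\ell(Q_{t,M})\ge2$.

If $M<2s$, then $b\le t$, so $b^2+\W(Q_{t,M})$ consists of squares in $[1,9t^2]$. No four distinct squares form an arithmetic progression (Fermat, Euler). In a Hilbert cube of squares, each generator therefore occurs at most twice. Keeping one copy of each generator and applying Theorem~\ref{thm:DE} bounds the dimension by $14\log\log(9t^2)$. Lemma~\ref{lem:cube} completes the proof.
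\end{proof}

\section{Upper Bound}\label{sec:upper}

The predicate $Q_{t,M}$ accepts $2t$ weights, so \eqref{eq:trivial} gives only $O(n^{2t})$. We halve the degree by working modulo primes, in the style of Frankl and Wilson \cite{FW81}. The prime $M$ handles the weight $r$, and primes smaller than $s$ handle the other rejected weights.

\subsection{Capturing the weight \texorpdfstring{$r$}{r}}

\begin{lemma}\label{lem:top}
The polynomial $P(x)=\prod_{y=0}^{t-1}\bigl(|x|-p(y)\bigr)$ over $\F_M$ captures $1^r$ with respect to $Q_{t,M}$.
\end{lemma}

\begin{proof}
Since $2b=M-s+1$, we have
\[
p(y')-p(y)=(y'-y)(y'+y+M-s+1).
\]
In particular, $p(s-1-y)\equiv p(y)\pmod M$. Every accepted weight is thus congruent to one of $p(0),\dots,p(t-1)$, and $P$ vanishes on $Q_{t,M}$.

For $0\le y<t$ we have $r-p(y)\equiv(s-y)(y+1)\pmod M$. Both factors lie strictly between $0$ and $M$. Hence $P(1^r)\ne0$.
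\end{proof}

In Example~\ref{ex:Q}, the accepted weights are $0,3,1,1,3,0$ modulo $7$, while $r\equiv6$.

\subsection{Capturing the other rejected weights}
We need the Burgess--Norton bound on the least character nonresidue. The following statement is Theorem~1.1 of Pollack \cite{Pol17}, with his exponent $\frac1{4\sqrt e}+\varepsilon$ rounded up to $\frac15$.

\begin{theorem}[\cite{Pol17}]\label{thm:pollack}
There is a constant $m_0$ such that, for every $m>m_0$ and every non-principal Dirichlet character $\chi$ modulo $m$, some prime $q\le m^{1/5}$ satisfies $\chi(q)\notin\{0,1\}$.
\end{theorem}

\begin{lemma}\label{lem:rest}
Let $t$ be sufficiently large and let $M\le200t^2$. Every tuple of rejected weight $w<r$ is captured with respect to $Q_{t,M}$ by a polynomial of degree at most $t$ over a prime field.
\end{lemma}

\begin{proof}
The positive integer $D=w+b^2$ is not a square, and $D<(b+s)^2\le M^2$. The Kronecker symbol $\chi=\bigl(\frac{4D}{\cdot}\bigr)$ is therefore a non-principal real character modulo $m=4D$, where $m\le160000\,t^4$.

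If $m>m_0$, Theorem~\ref{thm:pollack} gives a prime $q\le m^{1/5}$ with $\chi(q)=-1$. If $m\le m_0$, then $\chi$ equals $-1$ at some positive integer below $m$, and hence at some prime $q<m_0$. In both cases
\[
q\le\max\{m_0,\ 11\,t^{4/5}\}\le2t-1
\]
once $t$ exceeds an absolute constant.

As $\chi(q)=-1$, the prime $q$ is odd and $D$ is not a square modulo $q$. The polynomial
\[
\prod_{y=0}^{(q-1)/2}\bigl(|x|+b^2-y^2\bigr)
\]
over $\F_q$ vanishes exactly when $|x|+b^2$ is a square modulo $q$. It thus vanishes on $Q_{t,M}$ and is nonzero at weight $w$. Its degree is at most $(q+1)/2\le t$.
\end{proof}

Lemmas~\ref{lem:top} and~\ref{lem:rest} cover all rejected tuples, so Theorem~\ref{thm:capture} applies.

\begin{theorem}\label{thm:upper}
If $t$ is sufficiently large and $M\le200t^2$, then $u(Q_{t,M})\le t$ and $\NRD_n(Q_{t,M})=O(n^t)$.
\end{theorem}

\section{Lower Bound}\label{sec:lower}

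We now apply Frankl's construction \cite{Fra86} to the polynomial $p$, and then choose the parameters.

\begin{theorem}\label{thm:lower}
For all $t$ and $M$ as in Definition~\ref{def:Q}, $\NRD_n(Q_{t,M})=\Omega(n^t)$.
\end{theorem}

\begin{proof}
Let $N=\lfloor\sqrt{n/(2b+1)}\rfloor$, and let $Z$ be a set of size $2b$ disjoint from $[N]$. The ground set $[N]\times([N]\cup Z)$ has $N(N+2b)\le n$ points. For each $s$-subset $T\subseteq[N]$, put
\[
A_T=T\times(T\cup Z).
\]
Then $A_T\cap A_{T'}=(T\cap T')\times((T\cap T')\cup Z)$, and so
\[
|A_T\cap A_{T'}|=p(|T\cap T'|).
\]
This equals the rejected weight $r$ when $T=T'$, and is an accepted weight otherwise. The sets $A_T$ thus form a pairwise-intersection family with $\binom Ns=\Omega(n^{s/2})=\Omega(n^t)$ members.
\end{proof}

The same bound follows from a $2$-local $\OR_s$ gadget. Take $2b$ copies of each $1-z_i$, together with $(1-z_i)(1-z_j)$ for every ordered pair $(i,j)\in[s]^2$. The weight at $z$ is then $p(s-|z|)$.

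\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the first part, let $\beta=\lceil(6t)^{k/(k-1)}\rceil$. Since $1<k/(k-1)\le2$,
\[
6t\le\beta\le37\,t^{k/(k-1)}.
\]
By Bertrand's postulate there is a prime $M$ with $2\beta+s-1\le M\le2(2\beta+s-1)$. Then $b\ge\beta$ and $M+1\le4\beta+4t\le5\beta$. Consequently
\[
M\le185t^2,\qquad r=2t(M+1)\le10t\beta\le370\,t^{2+1/(k-1)}.
\]
Let $R=Q_{t,M}$. By Lemma~\ref{lem:nocube}, $\W(R)$ contains no Hilbert $k$-cube. Lemmas~\ref{lem:cube} and~\ref{lem:ell} give $2\le\ell(R)\le k$.

For the second part, choose a prime $M$ with $s<M<2s$, and let $R=Q_{t,M}$. Then $r=s(M+1)\le8t^2$, and Lemma~\ref{lem:ell} gives $\ell(R)=O(\log\log t)$.

In both cases $M\le200t^2$. Theorems~\ref{thm:upper} and~\ref{thm:lower} give $\NRD_n(R)=\Theta(n^t)$ and $u(R)\le t$. Finally, $u(R)\ge t$ because $\NRD_n(R)=O(n^{u(R)})$.
\end{proof}

\section{Limits of the Standard Constructions}\label{sec:limits}

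We first prove Theorem~\ref{thm:limit}. In both parts, a large exponent yields many inputs that do not interact, and these inputs form a cube. We then prove Theorem~\ref{thm:local}.

\subsection{Local gadgets}

\begin{proof}[Proof of Theorem~\ref{thm:limit}, part 1]
Let $g$ be a $c$-local $\OR_s$ gadget. Every input affects some $g_j$, since setting that input alone to $1$ moves the output into $R$. Hence $s\le rc$.

Join two inputs by an edge if some $g_j$ depends on both. This graph has at most $rc(c-1)/2$ edges. By Tur\'an's theorem it has an independent set $I$ with
\[
|I|\ge\frac{s^2}{s+rc(c-1)}\ge\frac{s^2}{rc^2}.
\]
Setting the inputs outside $I$ to $0$ leaves a $1$-local $\OR_{|I|}$ gadget. Therefore $\ell(R)\ge|I|\ge(s/c)^2/r$.
\end{proof}

\subsection{Pairwise-intersection families}
We use F\"uredi's structure theorem for uniform set systems.

\begin{theorem}[\cite{Fur83}]\label{thm:furedi}
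For every $h$ there is $\gamma>0$ with the following property. Every family $\cF$ of $h$-sets has a subfamily $\cF^*$ with $|\cF^*|\ge\gamma|\cF|$ that is $h$-partite, say with parts $V_1,\dots,V_h$, and for which the collection
\[
\cJ=\bigl\{\{j:A\cap A'\cap V_j\ne\emptyset\}:A'\in\cF^*\setminus\{A\}\bigr\}
\]
is the same for all $A\in\cF^*$ and is closed under intersection.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:limit}, part 2]
Let $\cF$ be a pairwise-intersection family of $h$-sets for $R$, and take $\cF^*$ and $\cJ$ from Theorem~\ref{thm:furedi}. Every member of $\cJ$ is a proper subset of $[h]$ whose size lies in $\W(R)$.

Choose an inclusion-minimal set $B\subseteq[h]$ that is contained in no member of $\cJ$. Two distinct members of $\cF^*$ cannot agree in all the parts indexed by $B$, so $|\cF^*|\le n^{|B|}$. It suffices to show that $|B|^2\le2rk$, and we may assume $B\ne\emptyset$.

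By minimality, for each $i\in B$ there is $J_i\in\cJ$ with $J_i\cap B=B\setminus\{i\}$. For $j\in[h]$, let
\[
S_j=\{i\in B:j\notin J_i\}.
\]
Note that $S_i=\{i\}$ for $i\in B$. For every $U\subsetneq B$, the set
\[
K_U=\bigcap_{i\in B\setminus U}J_i=\{j\in[h]:S_j\subseteq U\}
\]
belongs to $\cJ$, so $|K_U|\in\W(R)$.

For each $j$ with $|S_j|\ge2$, place an edge between two elements of $S_j$. The resulting graph on $B$ has at most $h-|B|$ edges. It therefore has an independent set $I$ with
\[
|I|\ge\frac{|B|^2}{2h-|B|}\ge\frac{|B|^2}{2r}.
\]
Suppose that $|I|>k$, and choose $I'\subsetneq I$ of size $k$. No $S_j$ of size at least $2$ lies inside $I'$. Hence, for all $U\subseteq I'$,
\[
|K_U|=y+\sum_{i\in U}d_i,\qquad\text{where } y=|\{j:S_j=\emptyset\}|\text{ and }d_i=|\{j:S_j=\{i\}\}|\ge1.
\]
This is a Hilbert $k$-cube in $\W(R)$, a contradiction. Thus $|I|\le k$, and $|B|^2\le2rk$.
\end{proof}

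\subsection{Gadgets of bounded locality}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
The upper bound is \eqref{eq:trivial}. For the lower bound, the $t$-dimensional subspaces of $\F_q^N$ form a pairwise-intersection family for $R$. It has at least $q^{t(N-t)}$ members on $q^N$ points, so $\NRD_n(R)=\Omega(n^t)$.

Now let $2^c<q$, and suppose that $g$ is a $c$-local $\OR_s$ gadget with $s>2c$. The weight $f(z)=|g(z)|$ is a real polynomial of degree at most $c$. For $0\le i<t$ and $z\ne0^s$, let $T_i(z)$ be the indicator of $f(z)=q^i$. Define $T_i(0^s)\in\mathbb R$ so that $\sum_z(-1)^{|z|}T_i(z)=0$. Equivalently, the multilinear polynomial representing $T_i$ has no term of degree $s$.

We claim that each $T_i$ has degree at most $c$. Take a subcube of dimension $c+1$ that avoids $0^s$, and let $a_i$ be the alternating sum of $T_i$ over it. The alternating sum of $f$ over this subcube is zero, so $\sum_i a_iq^i=0$. The $a_i$ are integers with $|a_i|\le2^c<q$. Reducing modulo $q$ repeatedly shows that they all vanish.

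It follows that $T_i$ has degree at most $c$ on each facet $z_j=1$. Expand $T_i$ in the variables $1-z_1,\dots,1-z_s$. Any monomial of degree greater than $c$ must then contain all $s$ variables, and that monomial is absent. This proves the claim.

The polynomials
\[
T_i^2-T_i,\qquad \sum_iT_i-1,\qquad f-\sum_iq^iT_i
\]
have degree at most $2c<s$ and vanish on $\Bool^s\setminus\{0^s\}$. By Lemma~\ref{lem:point}, they vanish at $0^s$ as well. So exactly one $T_i(0^s)$ equals $1$, the others equal $0$, and $f(0^s)=q^i\in\W(R)$. This contradicts $g(0^s)\notin R$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The close agreement of the two criteria in small arity does not persist. On the shifted-square predicates, $t$-balancedness gives the correct exponent, and the cube test can miss it by $\Omega(\sqrt r)$. Our results do not decide the two exceptional predicates of arity $5$ in \cite{SV26}.

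The main question left open is whether arbitrary non-redundant instances also obey a square-root limit. Is the exponent of a symmetric predicate always $O(\sqrt{r\,\ell(R)})$? Theorem~\ref{thm:limit} gives evidence only for two constructions.

A second question is whether the predicates of arity at most $8t^2$ have bounded $\ell(R)$. This would follow if Hilbert cubes of squares have bounded dimension, a question of Brown, Erd\H{o}s, and Freedman \cite{BEF90}; see \cite{BEU26} for a recent account. The second part of Theorem~\ref{thm:main} would then be optimal among local gadgets up to a constant factor. We also do not know whether the power $1/3$ can be improved when $\ell(R)=2$.

\begin{thebibliography}{BGJ+26}
\small

\bibitem[BBR94]{BBR94} D. A. M. Barrington, R. Beigel, and S. Rudich. Representing Boolean functions as polynomials modulo composite numbers. \emph{Computational Complexity} 4, 1994.

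\bibitem[BCG+26]{BCG26} J. Brakensiek, D. Conlon, V. Guruswami, X. He, J. Nie, M. Sankar, and H.-H. H. Yu. Upper bounds for CSP non-redundancy via locally decodable codes. arXiv:2610.38664, 2026.

\bibitem[BCK20]{BCK20} C. Bessiere, C. Carbonnel, and G. Katsirelos. Chain length and CSPs learnable with few queries. \emph{AAAI}, 2020.

\bibitem[BEF90]{BEF90} T. C. Brown, P. Erd\H{o}s, and A. R. Freedman. Quasi-progressions and descending waves. \emph{J. Combin. Theory Ser. A} 53, 1990.

\bibitem[BEU26]{BEU26} A. Bremner, C. Elsholtz, and M. Ulas. There are infinitely many Hilbert cubes of dimension 3 in the set of squares. arXiv:2604.05459, 2026.

\bibitem[BG25]{BG25} J. Brakensiek and V. Guruswami. Redundancy is all you need. \emph{STOC}, 2025. arXiv:2411.03451.

\bibitem[BGJ+25]{BGJ25} J. Brakensiek, V. Guruswami, B. M. P. Jansen, V. Lagerkvist, and M. Wahlstr\"om. The richness of CSP non-redundancy. arXiv:2507.07942, 2025.

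\bibitem[BGJ+26]{BGJ26} J. Brakensiek, V. Guruswami, B. M. P. Jansen, V. Lagerkvist, and M. Wahlstr\"om. Super-linear lower bounds for CSP non-redundancy via shrinking instances. arXiv:2605.19055, 2026.

\bibitem[BGP26]{BGP26} J. Brakensiek, V. Guruswami, and A. Putterman. Classification of non-redundancy of Boolean predicates of arity 4. Preprint, 2026.

\bibitem[Car22]{Car22} C. Carbonnel. On redundancy in constraint satisfaction problems. \emph{CP}, 2022.

\bibitem[CJP20]{CJP20} H. Chen, B. M. P. Jansen, and A. Pieterse. Best-case and worst-case sparsifiability of Boolean CSPs. \emph{Algorithmica} 82, 2020.

\bibitem[DE12]{DE12} R. Dietmann and C. Elsholtz. Hilbert cubes in progression-free sets and in the set of squares II. arXiv:1207.1461, 2012. See also Hilbert cubes in arithmetic sets, arXiv:1510.05260.

\bibitem[Fra86]{Fra86} P. Frankl. All rationals occur as exponents. \emph{J. Combin. Theory Ser. A} 42, 1986.

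\bibitem[F\"ur83]{Fur83} Z. F\"uredi. On finite set-systems whose every intersection is a kernel of a star. \emph{Discrete Math.} 47, 1983.

\bibitem[FW81]{FW81} P. Frankl and R. M. Wilson. Intersection theorems with geometric consequences. \emph{Combinatorica} 1, 1981.

\bibitem[JP19]{JP19} B. M. P. Jansen and A. Pieterse. Optimal sparsification for some binary CSPs using low-degree polynomials. \emph{ACM Trans. Comput. Theory} 11, 2019.

\bibitem[LW18]{LW18} V. Lagerkvist and M. Wahlstr\"om. Which NP-hard SAT and CSP problems admit exponentially improved algorithms? arXiv:1801.09488, 2018.

\bibitem[Pol17]{Pol17} P. Pollack. Bounds for the first several prime character nonresidues. \emph{Proc. Amer. Math. Soc.} 145, 2017. arXiv:1508.05035.

\bibitem[SV26]{SV26} A. Sharma and S. Velusamy. Non-redundancy of low-arity symmetric Boolean CSPs. arXiv:2605.14007, 2026.

\end{thebibliography}

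\providecommand{\texorpdfstring}[2]{#1}
\end{document}
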